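\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\done{\hspace*{\fill}\rule{1.8mm}{2.5mm}}
\def\pf{\noindent\textbf{Proof:} }
\def\R{\mathbb{R}}
\def\Ex{\mathbb{E}}

\begin{document}
\title{The Power of Nonlinear Side Payments: A Network Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which outcomes can be enforced by side payments between Internet service providers (ISPs) and content providers (CPs), when each payment is a possibly nonlinear function of the traffic on one link. We allow any connected graph, smooth nonlinear demand and Lipschitz utilities. Each provider acts on demand through one index, such as a quality-adjusted price, which raises the traffic on its own links. We give a necessary and sufficient condition for an outcome to be sustainable under any bounds on the marginal fees. If large marginal fees of both signs are allowed, two independent cycles suffice, for generic demand, to sustain any given outcome with no payment at equilibrium. One cycle does not always suffice. When rivals divert little traffic from each other, the outcome can be made the only coarse correlated equilibrium. When they divert none, we find the threshold for resisting secret coalitions of $k$ providers. If every set $W$ of providers has more than $k|W|$ links, then for generic demand the gains of such coalitions can be made arbitrarily small. If some set has fewer, then for every demand and interior outcome this fails for some utilities.
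\end{abstract}

\section{Introduction}

The dispute over network neutrality is largely a dispute over what a payment between a CP and an ISP would change. Such a payment might be passed on to end users with no real effect. It might finance a better quality of service (QoS), or it might discourage investment in content. A regulator therefore needs to know which outcomes become possible once side payments are allowed, and which of them survive when firms renegotiate.

The known answers concern fees per unit of traffic in particular markets. With one ISP and one CP, and users who care only about the total price, the fee changes nothing at an interior equilibrium \cite{Usage,AHS}. Altman, Legout and Xu \cite{ALX} introduce the \emph{relative price sensitivity} $\rho$ of users. In their subscription model, an untaxed fee helps both providers and improves QoS if $\rho<1$, and does the opposite if $\rho>1$. In their advertisement model, the fee reduces the investment of the CP.

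In this paper, we consider many ISPs and CPs, nonlinear demand and nonlinear tariffs. We keep two features of \cite{ALX}. First, the decisions of a provider reach users through a single index. Second, the payment between two providers depends only on the traffic that they exchange. A contract thus cannot mention prices, investments or other links, and it cannot tell which of its two parties caused a change of traffic.

On a single link this blindness is a real constraint, by the argument of Holmstr\"om \cite{Holmstrom}. We show that in a network it usually disappears. The decisive quantity is the variation of relative sensitivities around the cycles of the network. Our contributions are as follows.

\begin{itemize}
\item We characterize exactly the outcomes that can be sustained when the marginal fee on each link is confined to an interval (Theorem~\ref{th:dual}). No concavity is needed, and rivals may affect each other's traffic in any smooth way.

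\item We show that two independent cycles are enough to sustain any given outcome for generic demand, and that one is not (Theorem~\ref{th:cycles}). The tariffs have marginal fees of both signs, vanish at equilibrium, and depend on the revenue models only through one bound.

\item We give explicit conditions under which these tariffs leave no other coarse correlated equilibrium and deter coalitions (Theorem~\ref{th:unique}). In large linear markets with random $\rho$ and diffuse competition, bounded marginal fees deter coalitions that contain a fixed fraction of all providers (Theorem~\ref{th:large}).

\item When the traffic of a link depends only on its two ends, we find the threshold on the graph for deterring coalitions up to an arbitrarily small gain, for generic demand and all utilities (Theorem~\ref{th:hall}). With $m$ ISPs and $n$ CPs, all interconnected, the critical coalition size is $mn/(m+n)$. It does not depend on how small the heterogeneity is.
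\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:sustain} studies which outcomes are sustainable. Section~\ref{sec:stable} studies their stability and the bargaining of side payments. Section~\ref{sec:eval} works out an example, Section~\ref{sec:related} discusses related work, and Section~\ref{sec:concl} concludes.

\section{Basic Model}\label{sec:model}

We describe the market first, then the game induced by side payments, and finally the ways of negotiating them.

\subsection{Revenue Models}

The providers form a connected simple bipartite graph $G=(V,E)$ with $N=|V|\ge2$. A link $e=ij$ joins ISP $i$ to CP $j$. We write $E(v)$ for the links of provider $v$, and $E(W)$ for the links with at least one end in $W\subseteq V$.

Provider $v$ chooses an \emph{index} $x_v$ in a nondegenerate compact interval $X_v$. Let $X=\prod_vX_v$. The traffic $D_e(x)$ of link $e=ij$ is a $C^2$ function near $X$, and on $X$
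\begin{equation}\label{eq:mono}
\partial_iD_e>0,\qquad \partial_jD_e>0 .
\end{equation}
Its dependence on the other providers is unrestricted. Demand is \emph{local} if each $D_{ij}$ depends only on $(x_i,x_j)$, as with regional ISPs and unrelated contents. The utility of $v$ in the neutral network is any Lipschitz function $u_v$ on $X$. Even with local demand, $u_v$ may depend on all the indices, for instance through a common advertising market.

Both models of \cite{ALX} have this form in the range where demand is positive. An ISP with price $p^s$ and QoS $q$ has index $x_i=(\beta/\alpha)q-p^s$. Its utility $u_i(x)$ is the largest value of $(p^s-p^r)\sum_{e\in E(i)}D_e(x)-p^rq^2$ over the feasible pairs $(p^s,q)$ with that index, where $p^r$ is the cost of bandwidth. A subscription based CP with price $p^c$ has index $x_j=-p^c$, so that $D=D_0+\alpha(x_i+\rho x_j)$. The index of an advertisement based CP is the demand created by its investment.

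A \emph{tariff} on $e=ij$ is a Lipschitz function $T_e:\R\to\R$. The CP pays $T_e(D_e(x))$ to the ISP. The payment and its slope, the \emph{marginal fee}, may be negative. With $\sigma_v=1$ for ISPs and $\sigma_v=-1$ for CPs, the utilities become
\begin{equation}
U_v(x)=u_v(x)+\sigma_v\sum_{e\in E(v)}T_e(D_e(x)).
\end{equation}
Side payments are not taxed, so every link has a balanced budget at every $x$.

\subsection{Problem Formulation}

Fix a \emph{target} $x^*\in X$. It could maximize social welfare, or it could be the outcome preferred by a cartel.

\begin{definition}
The \emph{regret} of $v$ is $R_v(T)=\max_{y_v}U_v(y_v,x^*_{-v})-U_v(x^*)$. The tariffs \emph{sustain} $x^*$ if all regrets are zero, that is, if $x^*$ is a Nash equilibrium. A distribution on $X$ is a \emph{coarse correlated equilibrium} (CCE) if $\Ex\,U_v(y_v,x_{-v})\le \Ex\,U_v(x)$ for all $v$ and $y_v$.
\end{definition}

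All pure, mixed and correlated equilibria are CCE.

\begin{definition}
The \emph{gain} of a coalition $S\subseteq V$ from a deviation $y_S$ is $\sum_{v\in S}[U_v(y_S,x^*_{-S})-U_v(x^*)]$. The coalition is \emph{$k$-sparse} if each member has fewer than $k$ neighbors in $S$.
\end{definition}

Payments inside $S$ cancel in the gain, so the definition allows the members to rewrite their mutual contracts in secret. Every coalition with at most $k$ members is $k$-sparse.

Constants in a tariff do not affect incentives. We therefore work with $\tau_e(z)=T_e(D_e(x^*)+z)$ and normalize $\tau_e(0)=0$, so that nothing is paid at the target. For $v\in e=ij$, define
\begin{align*}
f_{e,v}(y_v)&=D_e(y_v,x^*_{-v})-D_e(x^*), & g_v(y_v)&=u_v(y_v,x^*_{-v})-u_v(x^*),\\
\Delta_e(y)&=f_{e,j}(y_j)-f_{e,i}(y_i), & A_v(y_v)&=\textstyle\sum_{e\in E(v)}|f_{e,v}(y_v)| ,
\end{align*}
and let $A(y)=\sum_vA_v(y_v)$. Here $y$ is a list of $N$ separate deviations. The equation $\Delta_e(y)=0$ says that link $e$ cannot distinguish the deviations of its two ends. By \eqref{eq:mono}, $f_{e,v}$ is strictly increasing, and $A_v(y_v)$ lies between two positive multiples of $|y_v-x^*_v|$. The \emph{imbalance} of the market at $x^*$ is
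\begin{equation}\label{eq:eta}
\eta=\inf_{y\ne x^*}\frac{\sum_e|\Delta_e(y)|}{A(y)}\in[0,1].
\end{equation}

The utilities have \emph{margin at most $M$} if, for all $v$ and $x$,
\begin{equation}\label{eq:M}
\sum_{w\in V}|u_w(x)-u_w(x^*_v,x_{-v})|\le M A_v(x_v).
\end{equation}
Thus $M$ bounds the profit at stake per unit of displaced traffic. Let $\pi_{e,w}$ be the least constant with $|D_e(x)-D_e(x^*_w,x_{-w})|\le\pi_{e,w}A_w(x_w)$ on $X$, and put
\begin{equation}
\omega=\max_w\sum_{e\notin E(w)}\pi_{e,w},\qquad
\kappa=\max_{v\ne w}\sum_{e\in E(v)}\pi_{e,w}.
\end{equation}
The \emph{diversion} $\omega$ measures the effect of a provider on all the links that are not its own. It is zero for local demand. The \emph{concentration} $\kappa$ measures its effect on the links of any one other provider. These constants are finite, and \eqref{eq:M} always holds for some $M$.

\subsection{Bargaining Game}

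In the \emph{post-bargaining} of \cite{ALX}, payments are settled after the strategies are chosen. Each provider then receives a fixed share of the total utility, so a maximizer of $\sum_vu_v$ is an equilibrium. In \emph{pre-bargaining}, the providers agree on the tariffs first and then play an equilibrium.

In a network, pre-bargaining can also take place separately and secretly on each link \cite{CR,HW}. The two ends of $e$ take the other tariffs and indices as given. If they disagree, they play an equilibrium, possibly mixed, of their two-player game with $T_e=0$. We call $(T,x^*)$ a \emph{bilateral bargaining equilibrium} if $T$ sustains $x^*$ and each pair's tariff and indices maximize the weighted Nash product of its two gains over disagreement, among the choices that make both gains nonnegative. The weight of the ISP is $\gamma_e\in(0,1)$. In this definition the tariffs may include constants.

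\section{Outcomes Sustained by Side Payments}\label{sec:sustain}

We first characterize the sustainable outcomes of a given market, and then show how they depend on the graph.

\subsection{Properties of Nonlinear Tariffs}

Suppose that a regulator confines the marginal fee on $e$ to $[\ell_e,h_e]$. Neutrality is the case $\ell_e=h_e=0$, and a fixed per-unit fee is the case $\ell_e=h_e$. Let $\mathcal T$ be the set of admissible tariffs and $\psi_e(z)=\max\{\ell_ez,h_ez\}$.

\begin{theorem}\label{th:dual}
For every market and target,
\begin{equation}\label{eq:dual}
\min_{T\in\mathcal T}\sum_vR_v(T)=\max_{y\in X}\Big[\sum_vg_v(y_v)-\sum_e\psi_e(\Delta_e(y))\Big].
\end{equation}
In particular, admissible tariffs can sustain $x^*$ if and only if
\begin{equation}\label{eq:cond}
\sum_vg_v(y_v)\le\sum_e\psi_e(\Delta_e(y))\quad\text{for all }y\in X.
\end{equation}
\end{theorem}

\pf Put
\[
\Lambda(\tau,y)=\sum_vg_v(y_v)-\sum_{e=ij}\big[\tau_e(f_{e,j}(y_j))-\tau_e(f_{e,i}(y_i))\big].
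\]
This is the sum of the gains of the $N$ separate deviations. It is separable in $y$, so $\sum_vR_v=\max_y\Lambda(\tau,y)$. An admissible tariff satisfies $\tau_e(b)-\tau_e(a)\le\psi_e(b-a)$. This proves ``$\ge$'' in \eqref{eq:dual}.

For the converse, let $\mu=(\mu_v)$ range over tuples of probability measures on the $X_v$, and let $\Lambda(\tau,\mu)$ be the expectation of $\Lambda(\tau,y)$ when $y_v$ has law $\mu_v$. Only the values of $\tau$ on a compact interval matter. There the admissible $\tau$ form a convex set, which is compact by the Arzel\`a--Ascoli theorem. The tuples $\mu$ form a weakly compact convex set, and $\Lambda$ is affine and continuous in each argument. The minimax theorem \cite{Sion} gives
\[
\min_\tau\sum_vR_v=\min_\tau\max_\mu\Lambda(\tau,\mu)=\max_\mu\min_\tau\Lambda(\tau,\mu).
\]
Fix $\mu$, and let $Y_v:(0,1)\to X_v$ be the nondecreasing quantile function of $\mu_v$. By separability, $\Lambda(\tau,\mu)=\int_0^1\Lambda(\tau,Y(t))\,dt$. For a link $e=ij$, write $a(t)=f_{e,i}(Y_i(t))$, $b(t)=f_{e,j}(Y_j(t))$, and
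\[
\chi(t,z)=\mathbf 1\{a(t)\le z\}-\mathbf 1\{b(t)\le z\},\qquad \bar\chi(z)=\int_0^1\chi(t,z)\,dt .
\]
The functions $a$ and $b$ are nondecreasing. For fixed $z$, the sets $\{a\le z\}$ and $\{b\le z\}$ are therefore nested, and $\chi(\cdot,z)$ does not change sign. Hence $\psi_e(\bar\chi(z))=\int_0^1\psi_e(\chi(t,z))\,dt$. Choose $\tau_e'=h_e$ where $\bar\chi>0$, and $\tau_e'=\ell_e$ elsewhere. By Fubini's theorem,
\[
\int_0^1[\tau_e(b(t))-\tau_e(a(t))]\,dt=\int\psi_e(\bar\chi(z))\,dz=\int_0^1\!\!\int\psi_e(\chi(t,z))\,dz\,dt=\int_0^1\psi_e(b(t)-a(t))\,dt .
\]
With this choice on every link, $\Lambda(\tau,\mu)$ is the average of the bracket in \eqref{eq:dual} over the points $Y(t)$. This proves ``$\le$''. The bracket vanishes at $y=x^*$, which gives \eqref{eq:cond}. \done

Condition \eqref{eq:cond} says that each list of deviations is unprofitable in total under \emph{some} admissible per-unit fees, which may depend on the list. The theorem produces one system of nonlinear tariffs that deters every deviation of every provider.

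It also shows what lies behind the investment result of \cite{ALX}. Suppose that all $\ell_e\ge0$, and let $y$ differ from $x^*$ only by a lower index of CP $j$. Then \eqref{eq:cond} gives $g_j(y_j)\le0$. Nondecreasing tariffs can never support an investment that the CP would prefer to cut in their absence. From now on we allow marginal fees of both signs.

\begin{lemma}\label{lem:penalty}
There are tariffs $\tau$, depending only on demand and on $x^*$, with slopes in $[-1,1]$ and
\begin{equation}\label{eq:penalty}
\sigma_v\sum_{e\in E(v)}\tau_e(f_{e,v}(y_v))\le-\eta A_v(y_v)\quad\text{for all $v$ and $y_v$.}
\end{equation}
Marginal fees in $[-L,L]$ can sustain $x^*$ for all utilities of margin at most $M$ if and only if $L\eta\ge M$. In that case $L\tau$ works for all of them.
\end{lemma}

\pf Apply Theorem~\ref{th:dual} with $u_v(x)=\eta A_v(x_v)$ and the intervals $[-1,1]$. Condition \eqref{eq:cond} holds by \eqref{eq:eta}, and zero regret is \eqref{eq:penalty}. Utilities of margin at most $M$ have $g_v\le MA_v$, so $L\tau$ sustains $x^*$ if $L\eta\ge M$. Conversely, for $u_v(x)=MA_v(x_v)$ and the intervals $[-L,L]$, condition \eqref{eq:cond} is exactly $L\eta\ge M$. \done

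\subsection{The Role of Cycles}

By Lemma~\ref{lem:penalty}, the target is sustainable for all utilities if $\eta>0$. Several standard models have $\eta=0$. Call demand \emph{proportional} if it is positive and a change of $x_v$ multiplies the traffic on all the links of $v$ by a common factor. Examples are the logit demand $D_{ij}=b_{ij}e^{x_i+x_j}/(1+\sum_{i'j'}b_{i'j'}e^{x_{i'}+x_{j'}})$, and the product of an ISP share that depends only on the ISPs and a CP share that depends only on the CPs. The next lemma is Holmstr\"om's argument in our setting.

\begin{lemma}\label{lem:tree}
Suppose that $G$ is a tree or that demand is proportional, and let $x^*$ be interior. Then $\eta=0$. There are weights $\zeta_v>0$, independent of the tariffs, such that $\sum_v\zeta_v\,\partial_vu_v(x^*)=0$ whenever $x^*$ is sustained and the utilities are differentiable at $x^*$.
\end{lemma}

\pf We find a curve $y(t)$ with $y(0)=x^*$, $y_v'(0)=\zeta_v>0$ and all $\Delta_e(y(t))=0$. On a tree, move one provider by $t$ and solve the equations link by link, using \eqref{eq:mono}. For proportional demand, $f_{e,v}=D_e(x^*)\phi_v$ with $\phi_v'>0$, and we take $y_v(t)=\phi_v^{-1}(t)$. Thus $\eta=0$. If $x^*$ is sustained, \eqref{eq:cond} shows that $\sum_vg_v(y_v(t))$ has a maximum at $t=0$. Its derivative there is zero. \done

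At an interior maximizer of total utility, $\partial_vu_v=-\sum_{w\ne v}\partial_vu_w$. If these externalities are all positive, or all negative, no tariffs sustain that maximizer in the markets of Lemma~\ref{lem:tree}.

We now show that this obstruction is exceptional once there are enough links. Given any demand, perturb the sensitivity of each link to its ISP:
\begin{equation}
D^\theta_{e}(x)=D_{e}(x)+\theta_{e}x_i\quad(e=ij),\qquad\theta\in(0,\infty)^E .
\end{equation}
This preserves \eqref{eq:mono} and locality. ``Generic'' will mean ``for Lebesgue-almost every $\theta$'', so arbitrarily small perturbations are included.

Let $W\subseteq V$ be nonempty, and let $H$ be a set of links with both ends in $W$. We call $(W,H)$ \emph{confounded} at $x^*$ if at least one of the following holds:
\begin{itemize}
\item[(a)] some $y$ has $y_v\ne x^*_v$ for all $v\in W$, and $\Delta_e(y)=0$ for all $e\in H$;
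\item[(b)] some $\zeta\in(\R\setminus\{0\})^W$ has $\partial_iD_e(x^*)\zeta_i=\partial_jD_e(x^*)\zeta_j$ for all $e=ij\in H$.
\end{itemize}

\begin{lemma}\label{lem:generic}
If $|H|>|W|$ and $x^*$ is fixed, then for generic demand $(W,H)$ is not confounded at $x^*$. If $|H|>2|W|$, and either $W=V$ or demand is local, then for generic demand it is confounded at no target.
\end{lemma}

\pf In terms of the unperturbed demand, (a) and (b) for $D^\theta$ read
\[
\theta_e=\frac{\Delta_e(y)}{y_i-x^*_i}\quad(e\in H),\qquad
\theta_e=\partial_jD_e(x^*)\frac{\zeta_j}{\zeta_i}-\partial_iD_e(x^*)\quad(e\in H).
\]
In either case $(\theta_e)_{e\in H}$ is a locally Lipschitz function of $|W|$ real variables. Under the second hypothesis, letting the target vary adds $|W|$ variables. A locally Lipschitz image of a subset of $\R^p$ has measure zero in $\R^{H}$ when $p<|H|$. \done

\begin{theorem}\label{th:cycles}
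(i) If $|E|\ge N+1$, then for every demand $D$ and target $x^*$, the market $D^\theta$ has $\eta>0$ for almost every $\theta$. Hence $x^*$ is sustainable, with no payment at equilibrium, whatever the utilities.

(ii) If $|E|\ge2N+1$, then for almost every $\theta$ this holds at all targets simultaneously.

(iii) Statement (i) fails on every connected graph with $|E|\le N$.
\end{theorem}

\pf For (i) and (ii), by Lemmas~\ref{lem:penalty} and~\ref{lem:generic} it suffices to show that $\eta=0$ makes $(V,E)$ confounded. Take $y^n\ne x^*$ along which the ratio in \eqref{eq:eta} tends to zero, and assume that $y^n\to y$. If $y\ne x^*$, then all $\Delta_e(y)=0$. On such a link, one end differs from its target exactly when the other does. Connectivity gives (a). If $y=x^*$, pass to a subsequence on which $(y^n-x^*)/\|y^n-x^*\|\to\zeta\ne0$. Since $A(y^n)=O(\|y^n-x^*\|)$, the vector $\zeta$ solves the equations in (b). By connectivity and \eqref{eq:mono}, none of its entries is zero.

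For (iii), trees are covered by Lemma~\ref{lem:tree}. If $|E|=N$, take $X_v=[-1,1]$ and $x^*=0$. Let $D_{ij}=3+x_i+x_j$ on a spanning tree, and $D_{ij}=3+x_i+x_j+x_j(x_j-\frac12)/10$ on the remaining link $e_0$. Under $D^\theta$, the equations $\Delta_e=0$ on the tree are solved by $y=t\zeta(\theta)$, where $\zeta$ is continuous and $\zeta(0)=(1,\dots,1)$. At $\theta=0$ we have $\Delta_{e_0}=t(t-\frac12)/10$, which has opposite signs at $t=\frac14$ and $t=\frac34$. For all small $\theta$ there is therefore a point $y\ne x^*$ with all $\Delta_e(y)=0$. Thus $\eta=0$, and \eqref{eq:cond} fails for $u_v=A_v$. \done

The condition $|E|\ge N+1$ means that $G$ has two independent cycles. It holds as soon as two ISPs have three CPs in common, however the rest of the connected market is arranged.

\section{Stability and Bargaining of Side Payments}\label{sec:stable}

A sustained outcome could still be displaced by another equilibrium, or by providers who renegotiate in secret. This section addresses both possibilities.

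\subsection{Uniqueness of the Equilibrium}

\begin{theorem}\label{th:unique}
Let the utilities have margin at most $M$, and use the tariffs $L\tau$ of Lemma~\ref{lem:penalty}, with $L>0$.

(i) If $L(\eta-2\omega)>M$, the point mass at $x^*$ is the only CCE.

(ii) If $L(\eta-(k-1)\kappa)>M$, every deviation $y_S\ne x^*_S$ of a coalition with at most $k$ members has a negative gain.
\end{theorem}

\pf (i) Let $\Gamma(x)=\sum_v[U_v(x^*_v,x_{-v})-U_v(x)]$. The payments made at $x$ cancel in this sum. By \eqref{eq:M},
\begin{equation}\label{eq:cancel}
\Gamma(x)\ge-MA(x)+\sum_{e=ij}\big[T_e(D_e(x^*_i,x_{-i}))-T_e(D_e(x^*_j,x_{-j}))\big].
\end{equation}
In the term of link $e$, reset the providers $w\notin e$ to their targets one at a time. Each of the two traffic volumes moves by at most $\sum_{w\notin e}\pi_{e,w}A_w(x_w)$. The term is therefore at least
\[
L\Big[\tau_e(f_{e,j}(x_j))-\tau_e(f_{e,i}(x_i))-2\sum_{w\notin e}\pi_{e,w}A_w(x_w)\Big].
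\]
Summing over $e$ and using \eqref{eq:penalty}, we obtain
\begin{equation}\label{eq:gamma}
\Gamma(x)\ge\big(L(\eta-2\omega)-M\big)A(x).
\end{equation}
A CCE has $\Ex\,\Gamma\le0$, so $x=x^*$ almost surely. The target is an equilibrium by Lemma~\ref{lem:penalty}.

(ii) Write $A_S=\sum_{v\in S}A_v(y_v)$. Moving the members one at a time, \eqref{eq:M} shows that their neutral utilities rise by at most $MA_S$ in total. For $v\in S$ and $e\in E(v)$, the change of traffic on $e$ is within $\sum_{w\in S\setminus\{v\}}\pi_{e,w}A_w(y_w)$ of $f_{e,v}(y_v)$. By \eqref{eq:penalty}, the net receipts of $v$ are at most
\[
-L\eta A_v(y_v)+L\kappa\sum_{w\in S\setminus\{v\}}A_w(y_w).
\]
The gain is thus at most $\big(M-L\eta+L(k-1)\kappa\big)A_S<0$. \done

For generic local demand, two cycles therefore make any given target the \emph{unique} equilibrium of suitable tariffs. Averaging \eqref{eq:gamma} over time shows more: under the hypothesis of (i), if the providers use no-regret learning rules, their average distance from $x^*$ tends to zero. Demand need not be known exactly. If the true traffic is everywhere within $\varepsilon_0$ of $D_e$, the cancellation in \eqref{eq:cancel} still holds, and \eqref{eq:gamma} loses at most $2L|E|\varepsilon_0$.

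\subsection{The Threshold for Coalitions}

Part (ii) of Theorem~\ref{th:unique} needs an imbalance that is large relative to the concentration. For local demand, and if an arbitrarily small gain is tolerated, this requirement can be replaced by a count of links.

\begin{theorem}\label{th:hall}
Let demand be local and let $k\ge1$ be an integer.

(i) Suppose that $|E(W)|>k|W|$ for every nonempty $W\subseteq V$. For every target, the following holds for generic demand. For all $M,\varepsilon>0$ there are tariffs, zero at the target, such that for all utilities of margin at most $M$:
\begin{itemize}
\item every $k$-sparse coalition $S$ gains at most $\varepsilon-\sum_{v\in S}A_v(y_v)$ from any deviation $y_S$;
\item every CCE has $\Ex\,A(x)\le\varepsilon$.
\end{itemize}
If $|E(W)|>(k+1)|W|$ for every nonempty $W$, then for generic demand this holds at all targets simultaneously.

(ii) Suppose that $|E(W)|<k|W|$ for some $W$. For every local demand, interior target and $M>0$, there are utilities of margin at most $M$ and an $\varepsilon>0$ such that, under any tariffs, some coalition with at most $k$ members can gain more than $\varepsilon$.
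\end{theorem}

\pf (i) By Lemma~\ref{lem:generic}, we may assume that no pair $(W,H)$ with $|H|>|W|$ is confounded at $x^*$. Let $\Omega$ be the compact space of triples $(v,F,y)$ with $F\subseteq E(v)$, $|F|\le k-1$ and $y\in X_v$. The set $F$ stands for the links from $v$ to the other members of its coalition. For Lipschitz functions $\tau_e$ that vanish at zero, define
\[
\Psi_\tau(v,F,y)=(M+1)A_v(y)+\sigma_v\sum_{e\in E(v)\setminus F}\tau_e(f_{e,v}(y)).
\]
We claim that some $\tau$ has $\Psi_\tau<\varepsilon/N$ everywhere on $\Omega$.

Suppose not. Then the affine subspace $\{\Psi_\tau\}$ of $C(\Omega)$ is disjoint from the open convex set $\{\Psi:\max\Psi<\varepsilon/N\}$. By the Hahn--Banach and Riesz theorems, a nonzero signed measure $\mu$ separates them. Its integral is bounded above on the open set, so $\mu\ge0$, and we normalize it to mass one. Then $\int\Psi_\tau\,d\mu\ge\varepsilon/N$ for all $\tau$. This has two consequences.

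First, taking $\tau=0$, some component $\mu_{v,F}$ of $\mu$ has mass away from $x^*_v$. We assume that it has mass above $x^*_v$. The other case is symmetric.

Second, the part of $\int\Psi_\tau\,d\mu$ that is linear in $\tau$ is bounded below, so it vanishes. Let $\nu_{e,v}$ be the image of $\sum_{F\not\ni e}\mu_{v,F}$ under $f_{e,v}$. For $e=ij$, the measures $\nu_{e,i}$ and $\nu_{e,j}$ give the same integral to every Lipschitz function that vanishes at zero. Hence
\begin{equation}\label{eq:match}
\nu_{e,i}=\nu_{e,j}\quad\text{on }\R\setminus\{0\}.
\end{equation}

Let $W$ be the nonempty set of providers $v$ for which $\sum_F\mu_{v,F}$ has mass above $x^*_v$. For $v\in W$, let $r_v>x^*_v$ be the largest point of its support, and choose $F_v$ such that $r_v$ lies in the support of $\mu_{v,F_v}$. Put
\[
H=E(W)\setminus\bigcup_{v\in W}F_v .
\]
Take $e\in H$, with ends $v\in W$ and $w$. Since $e\notin F_v$, the largest point of the support of $\nu_{e,v}$ is $f_{e,v}(r_v)>0$. By \eqref{eq:match}, it is also the largest point of the support of $\nu_{e,w}$. Hence $w\in W$. Since $e\notin F_w$, that point equals $f_{e,w}(r_w)$. Thus every link of $H$ has both ends in $W$ and satisfies $\Delta_e(r)=0$, so $(W,H)$ is confounded. But
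\[
|H|\ge|E(W)|-(k-1)|W|>|W|,
\]
a contradiction. Under the stronger count we get $|H|>2|W|$, and the second part of Lemma~\ref{lem:generic} excludes this at all targets. The claim is proved.

Use these $\tau$ as tariffs. For a $k$-sparse coalition $S$, let $F_v$ now be the set of links from $v\in S$ into $S$. Payments on these links cancel. By locality, the traffic on any other link $e$ of $v$ changes by exactly $f_{e,v}(y_v)$. By \eqref{eq:M}, the gain is at most $\sum_{v\in S}[\Psi_\tau(v,F_v,y_v)-A_v(y_v)]$, which gives the first assertion. Inequality \eqref{eq:cancel} holds for any tariffs. With locality it gives
\[
\Gamma(x)\ge A(x)-\sum_v\Psi_\tau(v,\emptyset,x_v)\ge A(x)-\varepsilon,
\]
which gives the second.

(ii) Take $u_v(x)=MA_v(x_v)$, and choose $\lambda>1$ with $\lambda|E(W)|<k|W|$. Write $\phi_{e,v}(\xi)=f_{e,v}(x^*_v+\xi)$. Since $\phi_{e,v}(0)=0$ and $\phi_{e,v}'(0)>0$, there are $r,a,b>0$ such that, for all $v\in e$ and $0<\xi\le r$,
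\begin{equation}\label{eq:log}
a\xi\le\phi_{e,v}(\xi)\le b\xi,\qquad \frac1\xi\le\lambda\frac{\phi'_{e,v}(\xi)}{\phi_{e,v}(\xi)}.
\end{equation}
Choose $s\in(0,r)$ so small that
\begin{equation}\label{eq:small}
k|W|\log\frac rs>\lambda|E(W)|\log\frac{br}{as},
\end{equation}
and let $\varepsilon=Mas/2$. Suppose that some tariffs keep the gain of every coalition with at most $k$ members at or below $\varepsilon$.

Fix $v\in W$ and $\xi\in[s,r]$. Let $F$ be the set of links on which the deviation $x^*_v+\xi$ costs $v$ money, that is, $\sigma_v\tau_e(\phi_{e,v}(\xi))<0$. Consider the coalition of $v$ and its neighbors across $F$, in which only $v$ moves. The payments on $F$ cancel. The neighbors' neutral utilities and other links are unaffected, and $v$ loses nothing on its remaining links. The gain is at least $Mas>\varepsilon$. Hence the coalition has more than $k$ members, so $|F|\ge k$.

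Integrate this count against $d\xi/\xi$, sum over $v\in W$, and substitute $z=\phi_{e,v}(\xi)$ using \eqref{eq:log}. The two ends of a link have opposite signs $\sigma_v$, so
\[
k|W|\log\frac rs\le\lambda\sum_{e\in E(W)}\int_{as}^{br}\big(\mathbf 1\{\tau_e(z)<0\}+\mathbf 1\{\tau_e(z)>0\}\big)\frac{dz}z\le\lambda|E(W)|\log\frac{br}{as}.
\]
This contradicts \eqref{eq:small}. \done

The count has a simple meaning. A deviating provider must be fined on at least $k$ links, because it can bring $k-1$ neighbors into its coalition. At each level of traffic, a link can fine only one of its ends. Part (i) shows that, apart from ties, this shortage of links is generically the only obstacle.

The hypothesis of (i) holds if every provider has at least $2k+1$ links. For $m$ ISPs and $n$ CPs, all interconnected, a set $W$ with $m'$ ISPs and $n'$ CPs has
\[
|E(W)|-k|W|=m'n+mn'-m'n'-k(m'+n').
\]
This is affine in each of $m'$ and $n'$, with corner values $0$, $m(n-k)$, $n(m-k)$ and $mn-k(m+n)$. So (i) applies when $k<mn/(m+n)$, and (ii) applies when $k>mn/(m+n)$. For example, four ISPs and five CPs are enough to control renegotiation by pairs.

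\subsection{Case Study}

Theorem~\ref{th:cycles} gives no lower bound on $\eta$, and Theorem~\ref{th:hall} gives no upper bound on the marginal fees. We now compute $\eta$ in a large version of the linear market of \cite{ALX}, with competition added. There are $n$ ISPs and $n$ CPs, all interconnected, and
\[
D_{e}(x)=d_{e}+\alpha_{e}(x_i+\rho_{e}x_j)-\sum_{w\notin e}s_{e,w}x_w,\qquad|s_{e,w}|\le \bar s/n .
\]
The pairs $(\alpha_e,\alpha_e\rho_e)$ are independent copies of $(\alpha,\alpha\rho)$, with values in $[a,b]^2$ for some $a>0$. The constant $\bar s$ is arbitrary. Define
\[
\eta_\infty=\min_{0\le t\le1}\frac{\Ex\big[\alpha\,|t-(1-t)\rho|\big]}{\Ex\big[\alpha\,(t+(1-t)\rho)\big]} .
\]
This number is positive unless $\rho$ is almost surely constant.

\begin{theorem}\label{th:large}
In this market, $\kappa\le(b+\bar s)/(an)$ and $\omega\le\bar s/a$. There are random variables $\eta_n$, converging to $\eta_\infty$ in probability, such that $\eta\ge\eta_n$ at every target, with equality at interior targets.

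Consequently, if $L\eta_\infty>M$, there is $c>0$ such that the following holds with probability tending to one. For every target, some tariffs with marginal fees in $[-L,L]$ give a negative gain to every deviation of every coalition with at most $cn$ members, for all utilities of margin at most $M$.
\end{theorem}

\pf Put $\xi=y-x^*$, $a_{e,i}=\alpha_e$ and $a_{e,j}=\alpha_e\rho_e$. Then $A_w\ge an|\xi_w|$. A provider $v\ne w$ has $n$ links, at most one of which contains $w$, and there are $n^2$ links in all. This gives the bounds on $\kappa$ and $\omega$.

Write the ratio in \eqref{eq:eta} as $B(\xi)/A(\xi)$, where $B(\xi)=\sum_e|a_{e,i}\xi_i-a_{e,j}\xi_j|$. Let $\eta_n$ be its infimum over $\R^V\setminus\{0\}$. By homogeneity, $\eta\ge\eta_n$, with equality at interior targets. Both $B$ and $A$ are the sums of their values at the positive and negative parts of $\xi$. We may therefore restrict $\xi$ to the simplex $\xi\ge0$, $\sum_v\xi_v=1$.

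Let $t$ be the total weight of the ISPs. Then $\Ex A(\xi)=n\,\Ex[\alpha(t+(1-t)\rho)]$. Jensen's inequality over the $n^2$ links gives $\Ex B(\xi)\ge n\,\Ex[\alpha|t-(1-t)\rho|]$, with equality if $\xi$ is constant on each side. Thus $\inf_\xi\Ex B/\Ex A=\eta_\infty$.

Let $\epsilon_e$ be independent uniform signs. We use two standard inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT}. Independent bounded processes $Z_e$ satisfy $\Ex\sup|\sum(Z_e-\Ex Z_e)|\le2\,\Ex\sup|\sum\epsilon_eZ_e|$. Over any bounded set of vectors $z$, $\Ex\sup\big|\sum\epsilon_e|z_e|\big|\le2\,\Ex\sup|\sum\epsilon_ez_e|$. A linear function on the simplex has its extremes at vertices, so
\[
\Ex\sup_\xi|B-\Ex B|\le4\,\Ex\max_v\Big|\sum_{e\in E(v)}\epsilon_ea_{e,v}\Big|=O(\sqrt{n\log n})
\]
by Hoeffding's inequality. The same order holds for $\Ex\sup_\xi|A-\Ex A|$, since $A$ is linear on the simplex. As $A\ge an$ and $B\le A$, we get $\Ex|\eta_n-\eta_\infty|=O(\sqrt{\log n/n})$. Finally, choose $c$ with $L(\eta_\infty-c(b+\bar s)/a)>M$ and apply Theorem~\ref{th:unique}(ii). \done

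For instance, let $\alpha$ be constant, and let $\rho$ take the two values $0.5$ and $1.5$ used in \cite{ALX} with equal probability. Then $\eta_\infty=1/5$. Marginal fees slightly above five times the margin are enough in a large market, and by Lemma~\ref{lem:penalty} no factor below five works for all utilities.

\subsection{Bargaining of Side Payment}

\begin{corollary}\label{cor:bargain}
(i) If $x^*$ maximizes $\sum_vu_v$ and $\eta>0$ at $x^*$, then every division of the maximal total utility is attained in equilibrium under some tariffs.

(ii) Every target at which $\eta>\kappa$ is the outcome of a bilateral bargaining equilibrium, for all utilities and all bargaining powers.
\end{corollary}

\pf (i) Sustain $x^*$ by Lemma~\ref{lem:penalty}. Constants added to the tariffs of a spanning tree realize any redistribution of utility.

(ii) Use Theorem~\ref{th:unique}(ii) with $k=2$ and $L$ large, and fix the disagreement play of each pair. The target maximizes the joint utility of the two ends of $e$, whatever tariff they use between them. So their surplus over disagreement is nonnegative and cannot be increased. Add to $T_e$ the constant that gives the ISP the fraction $\gamma_e$ of this surplus. This division maximizes the weighted Nash product. Constants on other links enter agreement and disagreement equally, so these choices do not interfere with each other. \done

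\noindent\textbf{Pre-bargaining by all providers:} Under the hypothesis of (i), pre-bargaining can reach the same total utility as post-bargaining. Lemma~\ref{lem:tree} excludes this on a single link when the optimum is smooth and interior and both externalities are positive.

\noindent\textbf{Bilateral bargaining:} In the market of Theorem~\ref{th:large} with nonconstant $\rho$, with probability tending to one \emph{every} outcome is a bilateral bargaining outcome. Secret renegotiation then rules out neither the social optimum nor the cartel.

\section{Evaluation}\label{sec:eval}

We illustrate the results with tariffs that can be checked by hand. There are two ISPs and two advertisement based CPs, with
\[
D_{ij}=200+10(x_i+\rho_{ij}x_j),\qquad x_i=0.05q_i-p^s_i\in[-21,0],\qquad x_j\in[2,30].
\]
Each provider has one link with $\rho=0.5$ and one with $\rho=1.5$. We take $p^r=1$ and $0\le q_i\le25$. A CP invests $10x_j^2$ and earns $4$ per unit of traffic. An ISP with a given index and total traffic $Q$ chooses $q=Q/40$, so $u_i=(-x_i-1)Q+Q^2/1600$. Each utility is concave in the provider's own index, and the first-order conditions give the neutral equilibrium below. The target is $x_i^*=-20$, $x^*_j=20$.

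\begin{center}
\begin{tabular}{l|ccccc}
 & $p^s$ & QoS $q$ & CP investment & traffic per ISP & total utility\\\hline
Neutral equilibrium & 12.65 & 5.82 & 160 & 232.9 & 6900\\
Target & 20.50 & 10.00 & 4000 & 400.0 & 10600
\end{tabular}
\end{center}

On the links with $\rho=1.5$, let the CP pay $0.6L\,|D-300|$. On the links with $\rho=0.5$, let the ISP pay $L\,|D-100|$. An ISP that deviates by $\xi$ receives $6L|\xi|$ and pays $10L|\xi|$. A CP that deviates by $\xi$ receives $5L|\xi|$ and pays $9L|\xi|$. Whoever deviates loses $4L|\xi|=LA_v/5$, although no link identifies the deviator. Hence $\eta\ge1/5$. Moving both ISPs by $3$ and both CPs by $2$ in \eqref{eq:eta} shows that $\eta=1/5$. So one cycle can suffice for a particular demand.

At the target, the marginal utilities are $-10$ for an ISP and $-320$ for a CP. By concavity, $L=80$ sustains it. Bounding the derivatives on $X$ gives a margin of at most $55$, so any $L>275$ makes it the only CCE. Both QoS and content investment are higher than under neutrality. If each ISP also pays a fixed $2000$ to each CP, every provider gains: an ISP goes from $2678$ to $3700$, and a CP from $772$ to $1600$.

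\section{Related Work}\label{sec:related}

The model, the parameter $\rho$ and the comparison of the two bargaining timings are taken from \cite{ALX}. The neutrality of per-unit fees appears in \cite{GK,Usage,AHS,Gans}. Markets with several ISPs or CPs are solved for particular demands and per-unit fees in \cite{MSW,ACK,AHS}.

The closest ideas come from the theory of partnerships. Lemma~\ref{lem:tree} adapts \cite{Holmstrom}. Legros and Matthews \cite{LM} characterize efficient partnerships through deviations that produce the same output. Duality between transfers and undetectable mixed deviations is used in \cite{LMa,RO}. Battaglini \cite{Battaglini} shows that an output of high enough dimension generically restores efficiency. In these papers, each transfer may depend on the entire public outcome. Side contracts in \cite{JW,LFO} depend on actions, and Watson \cite{Watson} obtains efficiency from bilateral contracts when actions are globally verifiable. Here each transfer sees one number and is balanced between two parties. To our knowledge, the formula \eqref{eq:dual} and the graph thresholds of Theorems~\ref{th:cycles} and~\ref{th:hall} are new.

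In wholesale markets, secret bilateral contracting leads to cost-based tariffs under suitable regularity conditions \cite{OS,RV}. Corollary~\ref{cor:bargain}(ii) reaches a different conclusion in a different setting, where both ends of a link act on demand and tariffs may have kinks. Jeon and Lefouili \cite{JL} sustain the monopoly outcome by bilateral cross-licensing between rivals. In our model, providers on the same side have no contract with each other.

Several techniques are borrowed. The use of a common quantile in Theorem~\ref{th:dual} comes from one-dimensional optimal transport and submodular minimization; see Bach \cite{Bach}. The linear equations (b) are those of networks with gains \cite[Ch.~15]{AMO}. The cancellation in \eqref{eq:cancel} is familiar from zero-sum polymatrix games \cite{CCDP}, and summing deviations to bound all CCE is the method of \cite{Roughgarden}.

\section{Conclusion and Future Work}\label{sec:concl}

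We have characterized the outcomes that traffic-based side payments can sustain when each provider controls one index. On trees, and with proportional demand, every smooth interior equilibrium obeys a constraint that no tariff removes. With two cycles and generic demand, any given outcome is sustainable by sufficiently steep tariffs of both signs. With local demand, a count of links determines, apart from ties, which coalitions can generically be held to arbitrarily small gains.

For regulation, the absence of observed payments is not evidence that a market behaves as a neutral one, since our tariffs pay nothing at the outcome they enforce. Bounds on the marginal fees do restrict the outcomes, and Theorem~\ref{th:dual} says exactly how.

Some questions remain open. Our uniqueness result needs weak diversion, and the coalition threshold needs local demand. We have not settled the ties $|E(W)|=k|W|$. On a four-link cycle with $k=1$, Theorem~\ref{th:cycles}(iii) and Section~\ref{sec:eval} show that the answer can depend on demand. Finally, the single index excludes an ISP that gives a different priority to each CP, and \eqref{eq:mono} excludes strategies that leave a link idle.

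\begin{thebibliography}{99}
\bibitem{ALX} E. Altman, A. Legout and Y. Xu, ``Network non-neutrality debate: An economic analysis,'' arXiv:1012.5862, 2010.
\bibitem{Usage} E. Altman et al., ``A study of non-neutral networks with usage-based prices,'' arXiv:1006.3894, 2010.
\bibitem{AHS} E. Altman, M. K. Hanawal and R. Sundaresan, ``Regulation of off-network pricing in a nonneutral network,'' arXiv:1204.4647, 2012.
\bibitem{ACK} E. Altman, S. Caron and G. Kesidis, ``Application neutrality and a paradox of side payments,'' arXiv:1008.2267, 2010.
\bibitem{MSW} J. Musacchio, G. Schwartz and J. Walrand, ``A two-sided market analysis of provider investment incentives with an application to the net-neutrality issue,'' \emph{Review of Network Economics}, vol. 8, 2009.
\bibitem{GK} J. Gans and S. King, ``The neutrality of interchange fees in payment systems,'' \emph{Topics in Economic Analysis and Policy}, vol. 3, 2003.
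\bibitem{Gans} J. Gans, ``Weak versus strong net neutrality,'' \emph{J. Regulatory Economics}, vol. 47, 2015.
\bibitem{Holmstrom} B. Holmstr\"om, ``Moral hazard in teams,'' \emph{Bell J. Economics}, vol. 13, 1982.
\bibitem{LM} P. Legros and S. Matthews, ``Efficient and nearly-efficient partnerships,'' \emph{Review of Economic Studies}, vol. 60, 1993.
\bibitem{LMa} P. Legros and H. Matsushima, ``Efficiency in partnerships,'' \emph{J. Economic Theory}, vol. 55, 1991.
\bibitem{RO} D. Rahman and I. Obara, ``Mediated partnerships,'' \emph{Econometrica}, vol. 78, 2010.
\bibitem{Battaglini} M. Battaglini, ``Joint production in teams,'' \emph{J. Economic Theory}, vol. 130, 2006.
\bibitem{JW} M. Jackson and S. Wilkie, ``Endogenous games and mechanisms: Side payments among players,'' \emph{Review of Economic Studies}, vol. 72, 2005.
\bibitem{LFO} M. Liu, G. Farina and A. Ozdaglar, ``Equilibrium with internal transfers,'' arXiv:2606.20960, 2026.
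\bibitem{Watson} J. Watson, ``Contractual chains,'' \emph{Econometrica}, vol. 92, 2024.
\bibitem{CR} J. Cr\'emer and M. Riordan, ``On governing multilateral transactions with bilateral contracts,'' \emph{RAND J. Economics}, vol. 18, 1987.
\bibitem{HW} H. Horn and A. Wolinsky, ``Bilateral monopolies and incentives for merger,'' \emph{RAND J. Economics}, vol. 19, 1988.
\bibitem{OS} D. O'Brien and G. Shaffer, ``Vertical control with bilateral contracts,'' \emph{RAND J. Economics}, vol. 23, 1992.
\bibitem{RV} P. Rey and T. Verg\'e, ``Secret contracting in multilateral relations,'' TSE Working Paper 16-744, 2016, revised 2020.
\bibitem{JL} D.-S. Jeon and Y. Lefouili, ``Cross-licensing and competition,'' \emph{RAND J. Economics}, vol. 49, 2018.
\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Mathematics}, vol. 8, 1958.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
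\bibitem{Bach} F. Bach, ``Submodular functions: from discrete to continuous domains,'' arXiv:1511.00394, 2015.
\bibitem{AMO} R. Ahuja, T. Magnanti and J. Orlin, \emph{Network Flows}. Prentice Hall, 1993.
\bibitem{CCDP} Y. Cai, O. Candogan, C. Daskalakis and C. Papadimitriou, ``Zero-sum polymatrix games: A generalization of minmax,'' \emph{Mathematics of Operations Research}, vol. 41, 2016.
\bibitem{Roughgarden} T. Roughgarden, ``Intrinsic robustness of the price of anarchy,'' \emph{J. ACM}, vol. 62, 2015.
\end{thebibliography}

\end{document}
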